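# The Price of Noisy Specifications in Model Reuse: Quadratically Many Models or Cubically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner wants a small set of pre-trained models that together cover her task. She sees noisy reusability indicators of $K$ models on $N$ unlabeled instances, and may ask the providers to rectify individual indicator values. We determine the optimal trade-off between the number of models and the number of queries, for independent noise of known rate and a fixed small uncovered fraction. Let $\gamma$ be the weak learning parameter, so that $\Theta(1/\gamma)$ models are needed without noise, and let $N$ be polynomially large. A new boosting algorithm with signed weights selects $O(\gamma^{-2}/\ln^3N)$ models without any query. This is optimal, and it remains optimal for learners that make a small constant times $\gamma^{-3}/\ln^3N$ adaptive queries. A constant factor more queries reduces the number of models to $\Theta(1/\gamma)$. Rectification therefore has an all-or-nothing threshold, whose location does not depend on the size of the pool.

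## 1. Introduction

In the learnware paradigm (Zhou, 2016), models are published with specifications and without their training data. The hope is that a user can find the few models she needs in a very large pool by reading the specifications. Ding and Zhou (2020) made this concrete with *reusability indicators*, which report whether a model can be trusted on an instance. Their algorithm MoreBoost finds a small covering set of models when the indicators are exact. For noisy indicators they introduced *active rectification*, in which the learner asks providers for true indicator values. At a constant noise rate, their query bound is close to $KN$, the size of the whole indicator matrix.

This leaves a basic question about the paradigm. What can be identified from imperfect specifications alone, and when is it worth contacting the providers? The noise is persistent, so it cannot be removed by evaluating an indicator again. Moreover, once many models have been chosen, almost every instance appears to be covered. Even estimating the coverage of a given set of $m$ models requires $\exp(\Omega(m^{1/3}))$ instances in the worst case (Polyanskiy et al., 2017; De et al., 2017).

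We answer the question for calibrated noise. Section 2 gives the protocol and the main theorem. Section 3 presents SignedBoost, which finds a cover in polynomial time without queries, and shows that its output size is optimal jointly in the weak learning parameter, accuracy, noise rate and sample size. Section 4 shows that queries give no improvement in order below a cubic threshold, and that the noise-free order is recovered just above it. All proofs are in Appendix A.

We write $[K]=\{1,\dots,K\}$. For a binary vector $z$, we write $z_A$ for its restriction to $A$ and $|z_A|$ for the number of ones in it. The $k$-th unit vector is $e_k$.

## 2. Model Reuse Protocol with Calibrated Indicators

Each model $k\in[K]$ has a true indicator $h_k^*:\mathcal X\to\{0,1\}$. If $h_k^*(x)=1$, the model *covers* $x$, and it errs on $x$ with probability at most $\bar\epsilon$. The new task has an unknown distribution $\mathcal D$. For $S\subseteq[K]$, define
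$$c_S(x)=\sum_{k\in S}h_k^*(x),\qquad \mathrm{unc}(S)=\Pr_{x\sim\mathcal D}[c_S(x)=0].$$
Once $S$ is selected, an instance can be labeled by querying the members of $S$ until one covers it. This has error at most $\bar\epsilon+\mathrm{unc}(S)$. Thus $|S|$ bounds both the number of models to acquire and the later cost per instance. Our subject is the selection of $S$.

**Assumption 1 (Weak learning condition).** *There are weights $w_k\ge0$ with $\sum_kw_k\le1/\gamma$ and $\sum_kw_kh_k^*(x)\ge1$ on the support of $\mathcal D$.*

By the minimax theorem, this says that under every distribution on the support, some model covers mass at least $\gamma$. This is the condition of Ding and Zhou. It holds whenever at most $1/\gamma$ models cover the task.

**Assumption 2 (Calibrated noise).** *For independent $x_1,\dots,x_N\sim\mathcal D$, the learner observes all $h_k(x_i)$. Each is obtained from $h_k^*(x_i)$ by an independent flip of known probability $\sigma\in(0,1/2)$.*

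Some knowledge of the rates is needed. A useless model with noise rate $2\gamma$ produces the same column as a noise-free model that covers each instance independently with probability $2\gamma$. Define
$$\hat h_k(x)=\frac{h_k(x)-\sigma}{1-2\sigma},\qquad v=\frac{\sigma(1-\sigma)}{(1-2\sigma)^2}.$$
Given $x$, the scores $\hat h_k(x)$ are independent, with means $h_k^*(x)$ and variance $v$.

A *query* reveals one value $h_k^*(x_i)$. Queries may be adaptive. As in MoreBoost, selection accesses the instances only through indicator values. Let $M(Q)$ be the least $M$ for which some randomized learner makes at most $Q$ queries, outputs at most $M$ models, and achieves $\mathrm{unc}(S)\le\epsilon$ with probability at least $2/3$ on every task satisfying the assumptions.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that, for fixed $\sigma\in(0,1/2)$ and $\epsilon\in(0,\epsilon_0]$, there are $c,C>0$ with the following property. Let $K\ge C\gamma^{-2}$ and $N\ge C\gamma^{-8}\ln^2K$. If $\ln^3N\le c/\gamma$, then*
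$$
M(Q)=\begin{cases}
\Theta\left(\dfrac1{\gamma^2\ln^3N}\right), & 0\le Q\le\dfrac{c}{\gamma^3\ln^3N},\\[3mm]
\Theta\left(\dfrac1\gamma\right), & Q\ge\dfrac{C}{\gamma^3\ln^3N}.
\end{cases}
$$
*If $\ln^3N>c/\gamma$, then $M(Q)=\Theta(1/\gamma)$ for all $Q\ge0$. The upper bounds are attained in polynomial time, and the lower bounds allow unlimited computation.*

## 3. Model Reuse by Signed Boosting

MoreBoost gives an instance a weight proportional to $e^{-\eta c_S(x)}$. If no model is chosen twice, this weight has the unbiased estimate $\prod_{k\in S}(1-(1-e^{-\eta})\hat h_k(x))$. A small $\eta$ keeps the variance low, but makes the algorithm cover the same instances many times. We obtain a faster decay by combining several small learning rates with coefficients of alternating sign.

Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of the first kind of degree $d$, and define $a_0,\dots,a_{2d}$ by
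$$F(u)=\frac{1-\mathrm{Ch}_d(2u-1)}{2d^2(1-u)},\qquad (uF(u))^2=\sum_{r=0}^{2d}a_ru^r.$$
The polynomial $F^2$ is a rescaled Jackson kernel.

---
**Algorithm 1** SignedBoost

1. Set $d=\lfloor(\ln N)/18\rfloor$, $R=\max\{1,200v/(\gamma\epsilon d^3)\}$, $\eta=1/(d^2R)$ and $T=\lceil49R/(\gamma\epsilon)\rceil$.
2. If $K\le T$, return $[K]$. Otherwise split the sample into $T$ batches of size $\lfloor N/T\rfloor$ and set $S=\emptyset$.
3. For $t=1,\dots,T$:
   - Give each $x$ in batch $t$ the weight
   $$D_S(x)=\sum_{r=0}^{2d}a_r\prod_{k\in S}\bigl(1-(1-e^{-r\eta})\hat h_k(x)\bigr).$$
   - For each $k\notin S$, estimate $\mathbb E[D_S(x)\hat h_k(x)]$ on this batch by a median of $\Theta(\ln 2K)$ means.
   - Add a model with the largest estimate to $S$.
4. Return $S$.
---

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $N\ge N_0^2$, where $N_0=C_1(1+v)^2(\gamma\epsilon)^{-4}\ln(2K)$ for a sufficiently large absolute constant $C_1$. SignedBoost returns*
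$$|S|=O\left(\frac1{\gamma\epsilon}+\frac{v}{\gamma^2\epsilon^2\ln^3N}\right)$$
*models. With probability at least $0.99$, there are weights $w'_k\ge0$ such that*
$$\sum_{k\in S}w'_k\le\frac{52}{\gamma\epsilon},\qquad \Pr_{x\sim\mathcal D}\Bigl[\sum_{k\in S}w'_kh_k^*(x)<1\Bigr]\le\epsilon.\tag{1}$$
*In particular, $\mathrm{unc}(S)\le\epsilon$.*

Property (1) says that the output inherits a weak learning condition, so later queries can ignore the rest of the pool. The proof uses only conditionally independent, unbiased scores of variance at most $v$. It therefore also applies to known rates that depend on the model and the instance.

The second term of the size bound cannot be improved in any parameter.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, $N\ge100$, $\ln^3N\le c\min\{v,1\}/\gamma$ and $K\ge v/(\gamma\epsilon)^2$, then*
$$M(0)\ge\frac{cv}{\gamma^2\epsilon^2\ln^3N}.$$

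When both theorems apply, they match up to an absolute constant.

## 4. Rectifying the Indicators

### 4.1. Limits of Rectification

One might expect the number of models to decrease gradually with the query budget, because the noisy matrix can guide the queries and their answers can help interpret the matrix. In the worst case this does not happen.

**Theorem 4.** *For each $\sigma\in(0,1/2)$ there is $c>0$ such that, if $\epsilon\le\epsilon_0$, $N\ge\max\{100,1/\gamma\}$, $\ln^3N\le c/\gamma$ and $K\ge v/\gamma^2$, then*
$$Q\le\frac{c}{\gamma^3\ln^3N}\quad\Longrightarrow\quad M(Q)\ge\frac{c}{\gamma^2\ln^3N}.$$

The hard task hides $\Theta(1/\gamma)$ necessary models among $\Theta(\gamma^{-2}/\ln^3N)$ candidates. The noisy matrix alone says almost nothing about which are necessary. We show that, even with the matrix in hand, the learner must spend $\Omega(1/\gamma)$ queries per candidate on average.

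### 4.2. An Optimal Rectification Mechanism

RecPrune attains this cost on the output of SignedBoost. It makes one greedy pass and tests each model at increasing sample sizes. The thresholds decrease from level to level, so that a model either is unlikely to reach an expensive level or is likely to be accepted afterwards. This avoids a logarithmic overhead.

---
**Algorithm 2** RecPrune

1. Take a set $S$ satisfying (1), and set $\tau=\gamma\epsilon^2/312$. If $|S|\le1/\tau$, return $S$.
2. Take a set $V$ of $n=\lceil10|S|/\epsilon^2\rceil$ fresh instances. Set $I=\lceil\log_2(n\tau)\rceil$ and $S'=\emptyset$.
3. For each $k\in S$ in turn, call $x\in V$ a *hit* if $k$ covers $x$ and $S'$ does not.
   - For $i=1,\dots,I$, query $h_k^*$ on $n_i=\lceil C_22^i/\tau\rceil$ independent uniform draws from $V$. If the fraction of hits is below $t_i=\tau(1+1/i)$, reject $k$ immediately.
   - If $k$ passes all levels, query it on all of $V$. Add it to $S'$ if the fraction of hits is at least $\tau$.
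4. Return $S'$.
---

Here $C_2$ is a sufficiently large constant depending on $\epsilon$. The coverage of $V$ by $S'$ is known exactly at all times.

**Theorem 5.** *RecPrune returns at most $312/(\gamma\epsilon^2)$ models. With probability at least $0.97$, it makes $O_\epsilon(|S|/\gamma)$ queries and leaves uncovered mass at most $5\epsilon$.*

## 5. Related Work

The protocol and the use of boosting are due to Ding and Zhou (2020). They assume only upper bounds on the noise rates and measure error on the given sample. We assume known rates, as their synthetic experiments do, and measure coverage under the task distribution.

Neoh et al. (2026) study ensemble selection for coverage with exact queries and no specifications. There the worst-case cost grows at least linearly with the pool size. Indyk et al. (2018) study sublinear set cover with exact access, and Bateni et al. (2024) combine noisy and exact oracles for metric problems.

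The closest statistical results are the sharp bounds for noisy population recovery of Polyanskiy et al. (2017) and De et al. (2017). The parameter $v$ and the exponent $1/3$ already appear there. Their estimators can simulate greedy selection once $N$ is exponential in about $\gamma^{-1/3}$, which corresponds to the last regime of Theorem 1. Gao and Gao (2026) prove exponential bounds for comparing the coverage of two pools from intersection counts. These lower bounds concern the evaluation of given sets, and do not determine how small a cover can be found. To our knowledge, the quadratic law and the query threshold are new.

Several tools are borrowed. Correcting for attribute noise of known rate goes back to Shackelford and Volper (1988). Interpolation at square nodes follows the dual polynomial for OR of Špalek (2008), and moment matching also underlies the lower bounds cited above. Theorem 4 uses Assouad's method and a variant of the Hellinger chain rule (Jayram, 2009). Its randomized stopping rule is inspired by the sparse vector technique (Dwork and Roth, 2014). Testing at increasing sample sizes is familiar from best arm identification (Assadi and Wang, 2020).

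## 6. Conclusion

Calibrated noisy specifications suffice to shrink an arbitrarily large pool to a quadratic number of models. Any substantial further reduction takes a cubic number of queries, and that many restore the noise-free order. We have not determined how the query threshold depends on $\sigma$ and $\epsilon$, or what happens when indicator errors are correlated across models.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Theorem 2 gives $M(Q)\le M(0)=O(1/\gamma+\gamma^{-2}/\ln^3N)$. A task partitioned equally among $\lfloor1/\gamma\rfloor$ models gives $M(Q)=\Omega(1/\gamma)$. Together with Theorem 4, these prove all claims except the upper bound for large $Q$. For that bound, run SignedBoost on half of the sample and RecPrune on the other half, both with accuracy $\epsilon/5$. Stop if the query bound of Theorem 5 is exceeded. When $\ln^3N\le c/\gamma$, this bound is $O(\gamma^{-3}/\ln^3N)$. ∎

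### A.2. Proof of Theorem 2

Let $\psi(j)=\sum_ra_re^{-r\eta j}$ for integers $j\ge0$.

**Lemma 6.** *We have $\psi\ge0$, and $\psi(j)\ge1/4$ for $j\le R$. Moreover, $\sum_j\psi(j)\le3R$ and $\sum_r|a_r|\le36^d$.*

**Proof.** The choice of $C_1$ ensures $d\ge2$. Write $u=e^{-\eta j}=\cos^2\phi$ with $0\le\phi<\pi/2$. Then
$$\psi(j)=(uF(u))^2,\qquad F(u)=\frac{\sin^2d\phi}{d^2\sin^2\phi}\in[0,1].$$
If $j\le R$, the inequality $\cos^2\phi\le e^{-\phi^2}$ gives $d\phi\le1$. Hence $uF(u)\ge e^{-1/4}\sin^21>1/2$. For $j\ge1$ we have $uF(u)\le1/(d^2(e^{\eta j}-1))\le R/j$. Therefore
$$\sum_j\psi(j)\le1+\int_0^\infty\min\{1,R^2/s^2\}\,ds\le3R.$$
All roots of $F$ lie in $[0,1]$, so its coefficients alternate in sign. Their absolute sum is $|F(-1)|\le(1+6^d)/(4d^2)\le6^d$. Squaring gives the last claim. ∎

Now we prove the theorem. If $K\le T$, take $w'=w$. Otherwise, the size bound follows from $T\le50R/(\gamma\epsilon)$.

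*Estimation.* Condition on the set $S_t$ chosen before round $t$. For $k\notin S_t$, conditional independence gives
$$\mathbb E[D_{S_t}(x)\hat h_k(x)]=\mathbb E[\psi(c_{S_t}(x))h_k^*(x)]=:g_t(k).$$
Given $x$, each factor in the definition of $D_{S_t}$ has second moment at most $1+v(2d\eta)^2$. Each product therefore has second moment at most $\exp(4vT/(d^2R^2))\le e^d$. By Minkowski's inequality,
$$\mathbb E[(D_{S_t}\hat h_k)^2]\le36^{2d}e^d(1+v)\le e^{9d}(1+v).$$
Median of means thus achieves accuracy $\gamma\epsilon/32$, with failure probability $1/(100K^2)$, from $O(e^{9d}(1+v)(\gamma\epsilon)^{-2}\ln 2K)$ instances. The batches are large enough, because $N\ge e^{9d}N_0$ and $T=O((1+v)(\gamma\epsilon)^{-2})$. So with probability at least $0.99$, all estimates have this accuracy. Assume that they do.

*Progress.* For the final set $S$, let
$$U=\Bigl\{x:\ c_S(x)\le R,\ \sum_{k\in S}w_kh_k^*(x)<\tfrac12\Bigr\},$$
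and suppose that $\mathcal D(U)>\epsilon$. In every round, $\psi(c_{S_t}(x))\ge1/4$ on $U$. Assumption 1 then gives $\sum_{k\notin S}w_kg_t(k)>\epsilon/8$. Hence some available model has $g_t(k)>\gamma\epsilon/8$, and the chosen model $k_t$ has $g_t(k_t)>\gamma\epsilon/16$. This leads to the contradiction
$$3R<\frac{T\gamma\epsilon}{16}<\sum_tg_t(k_t)=\mathbb E\sum_{j<c_S(x)}\psi(j)\le3R.$$
So $\mathcal D(U)\le\epsilon$, and $w'_k=1/R+2w_k$ satisfies (1). ∎

### A.3. Proof of Theorem 3

We describe a task by the law of its true row $z=(h_k^*(x))_k$. The construction has a parameter $p\in(0,1/2]$. Put
$$m=\Bigl\lfloor\frac1{2\gamma}\Bigr\rfloor,\quad d=\lceil\ln N\rceil,\quad J=d^2,\quad B=\Bigl\lfloor\frac{vm}{200p^2d^3}\Bigr\rfloor,\quad K_0=mB.$$
For small $c$, we have $d^3\le\min\{v,1\}m/1600$, and hence $B\ge32$.

There are $m$ *public* models and $K_0$ *candidates*, arranged in $m$ groups of size $B$. Any remaining models cover nothing and can be ignored. A hidden set $\theta$ contains one candidate from each group.

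Let $\mathcal J=\{2,3\}\cup\{1,4,9,\dots,d^2\}$ and $\ell_j=\prod_{l\in\mathcal J\setminus\{j\}}l/(l-j)$. Lagrange interpolation gives
$$f(0)=\sum_{j\in\mathcal J}\ell_jf(j)\quad\text{for all polynomials $f$ of degree at most }d.\tag{2}$$
We have $|\ell_j|=O(j^{-2})$, uniformly in $d$. Indeed, for $j=k^2$, the other square nodes contribute $2(d!)^2/((d-k)!(d+k)!)\le2$ in absolute value, and the nodes $2,3$ contribute $6/|(j-2)(j-3)|$. For $j\in\{2,3\}$, we have $|\ell_j|\le3\prod_{r\ge2}(1-3/r^2)^{-1}<\infty$.

For $j\in\{0\}\cup\mathcal J$, define two laws on rows.

- Under $H_j$, the public ones form a uniform $j$-subset, and each candidate bit is independently Bernoulli$(pj/m)$.
- Under $G_{j,\theta}$, the bits outside $\theta$ are distributed as under $H_j$. Independently, the ones in $\theta$ form a uniform subset of size $1+\mathrm{Bin}(j,p)$.

**Lemma 7.** *For $j\in\mathcal J$, we have $G_{j,\theta}(z)=H_j(z)\rho_j(|z_\theta|)$, where $\rho_j$ does not depend on $\theta$ and $0\le\rho_j\le O(1/p)$.*

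**Proof.** Put $q=pj/m$. Let $f$ and $g$ be the mass functions of $\mathrm{Bin}(j,p)$ and $\mathrm{Bin}(m,q)$, so that $\rho_j(a)=f(a-1)/g(a)$. For $b<j$,
$$\frac{f(b+1)/g(b+1)}{f(b)/g(b)}=\frac{(1-b/j)(1-q)}{(1-b/m)(1-p)},$$
which is at least one exactly when $b\le pj$, with equality at $b=pj$. So $f/g$ is maximized at $\lceil pj\rceil$. By Stirling's formula, both masses at that point are $\Theta(\min\{pj,(pj)^{-1/2}\})$. Thus $f=O(g)$. For $1\le a\le j+1$, it follows that
$$\rho_j(a)=O\Bigl(\frac{g(a-1)}{g(a)}\Bigr)=O\Bigl(\frac{a}{(m-a+1)q}\Bigr)=O(1/p).$$
For all other $a$, we have $\rho_j(a)=0$. ∎

Let $\pi$ be the probability vector on $\mathcal J$ proportional to $1/j$. Then $\pi_j\ge1/(3j)$. For a small absolute constant $c_1\le1$, set $\alpha=c_1p$ and
$$P_0=\sum_{j\in\mathcal J}\pi_jH_j,\qquad P_\theta=P_0+\alpha\Bigl(G_{0,\theta}-\sum_{j\in\mathcal J}\ell_jG_{j,\theta}\Bigr).$$
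Call the number of public ones the *type* of a row. By Lemma 7 and the bound on $\ell_j$, we can choose $c_1$ so that $\alpha(1+\sum_j|\ell_j|)\le1$ and, on rows of type $j\in\mathcal J$,
$$P_\theta(z)=\pi_jH_j(z)\bigl(1-\varphi_j(|z_\theta|)\bigr),\qquad \varphi_j:=\frac{\alpha\ell_j\rho_j}{\pi_j},\qquad|\varphi_j|\le\frac1{2j}.\tag{3}$$
The rows of type zero are $e_k$ for $k\in\theta$, each with mass $\alpha/m$. The total mass is one by (2), so $P_\theta$ is a probability law.

The public models and $\theta$ together cover every row, so Assumption 1 holds. The rows of type zero also show that
$$\mathrm{unc}(S)\le\alpha/2\quad\Longrightarrow\quad|S\cap\theta|\ge m/2.\tag{4}$$

**Lemma 8.** *The laws of the noisy matrix under $P_\theta$ and $P_0$ have $\ell_1$ distance at most $N^{-1/2}$.*

**Proof.** For a set $A$ of models, let $\nu_A=\sum_z(P_\theta-P_0)(z)\prod_{k\in A}z_k$. Suppose that $A$ contains $r_1$ public models, $r_2$ candidates outside $\theta$, and $r_3$ members of $\theta$. With $(j)_r$ denoting a falling factorial,
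$$\mathbb E_{G_{j,\theta}}\prod_{k\in A}z_k=\frac{(j)_{r_1}}{(m)_{r_1}}\Bigl(\frac{pj}m\Bigr)^{r_2}\frac{(j)_{r_3}p^{r_3}+r_3(j)_{r_3-1}p^{r_3-1}}{(m)_{r_3}}.$$
This is a polynomial in $j$ of degree at most $|A|$. By (2), $\nu_A=0$ whenever $|A|\le d$.

The same expectation is at most $\prod_{k\in A}b_k$, where $b_k=2J/m$ for public models and members of $\theta$, and $b_k=pJ/m$ otherwise. Hence $|\nu_A|\le\prod_{k\in A}b_k$. Also,
$$\frac1v\sum_kb_k^2\le\frac{d^4(8+p^2B)}{vm}\le\frac d{100}.$$

Let $\mu$ be the product Bernoulli$(\sigma)$ law. The noisy row $y$ has conditional density $\prod_k(1+z_k\chi(y_k))$ with respect to $\mu$, where $\chi(1)=(1-2\sigma)/\sigma$ and $\chi(0)=-(1-2\sigma)/(1-\sigma)$. Under $\mu$, the variables $\chi(y_k)$ are independent, with mean zero and variance $1/v$. By Cauchy–Schwarz and orthogonality, the squared $\ell_1$ distance for one noisy row is at most
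$$\sum_Av^{-|A|}\nu_A^2\le\sum_{r>d}\frac{(d/100)^r}{r!}\le\sum_{r>d}\Bigl(\frac e{100}\Bigr)^r\le e^{-3d}\le N^{-3}.$$
Summing the distances over the $N$ independent rows proves the lemma. ∎

Now set $\epsilon_0=c_1/4$ and $p=2\epsilon/c_1$, so that $\alpha=2\epsilon$. The construction uses at most $v/(\gamma\epsilon)^2$ models. Draw $\theta$ uniformly, and consider a learner that makes no queries and outputs at most $K_0/10$ models.

On data from $P_0$, its output is independent of $\theta$, so $\mathbb E|S\cap\theta|\le m/10$. The conclusion of (4) then has probability at most $1/5$. By Lemma 8, the success probability on data from $P_\theta$ is at most $1/5+N^{-1/2}<2/3$. Thus $M(0)>K_0/10$. ∎

### A.4. Proof of Theorem 4

Use the same construction with $p=1/2$. It has at most $v/\gamma^2$ models, and (4) applies because $\alpha=2\epsilon_0$. In this section, constants may depend on $\sigma$. Let $\kappa=(1-\sigma)/\sigma$. Changing one bit of $z$ changes $\Pr(y\mid z)$ by a factor of at most $\kappa$.

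Let $\theta'$ be obtained from $\theta$ by replacing $s$ with another candidate $s'$ of the same group. A *state* of a row consists of its noisy vector $y$, its queried set $A$, and the answers on $A$. The state is *safe* if $s,s'\notin A$ and $|A\cap\theta|\le m/2$. Define
$$\omega(z)=P_\theta(z)\Pr(y\mid z)\,\mathbb I[z\text{ agrees with the answers}],\qquad W=\sum_z\omega(z).$$
Define $\omega'$ and $W'$ in the same way for $\theta'$.

**Lemma 9.** *In a safe state, the following hold.*

*(a) $\|\omega-\omega'\|_1\le4\kappa^2W/m$.*

*(b) Let $k\notin A$. If $k$ is a candidate, or if $k$ is public and $|A|\le m/2$, then $\sum_z\omega(z)z_k=O(JW/m)$.*

**Proof.** Consider first the rows of type $j\in\mathcal J$. Define $\omega_j$ like $\omega$, with $\pi_jH_j$ in place of $P_\theta$. By (3), on these rows,
$$\tfrac12\omega_j\le\omega\le\tfrac32\omega_j,\qquad|\omega-\omega'|\le\omega_j\,(z_s+z_{s'})/j.$$
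Candidate bits are independent under $H_j$. So for any unqueried candidate $k$, the rows with $z_k=1$ carry at most a fraction $\kappa j/m$ of $\omega_j$. Type $j$ therefore contributes at most $4\kappa/m$ times its $\omega$-mass to the sum in (a). For a candidate $k$, it contributes at most $3\kappa J/m$ times its $\omega$-mass to the sum in (b).

On type zero, $\omega$ and $\omega'$ differ only at $e_s$ and $e_{s'}$. If some answer is one, type zero contributes to neither sum. Otherwise, all rows $e_l$ with $l\in\theta\setminus A$ agree with the answers, and there are at least $m/2$ of them. Their weights are within a factor $\kappa^2$ of each other and of $\omega'(e_{s'})$. Each of these weights is thus at most $2\kappa^2/m$ times the $\omega$-mass of type zero. This proves (a), and also (b) for candidates.

Finally, swapping two unqueried public bits changes $\omega$ by a factor of at most $\kappa^2$. If $|A|\le m/2$, there are at least $m/2$ such bits, and at most $J$ of them are ones. So the sum in (b) is at most $2\kappa^2JW/m$. ∎

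For probability vectors, let $\Delta(P,P')=\sum(P-P')^2/(P+P')$. Note that $\Delta\le\|P-P'\|_1$.

**Lemma 10.** *Let two finite sequential processes have conditional step laws $P_t$ and $P'_t$. If $\mathbb E\sum_t\Delta(P_t,P'_t)\le Z$ under each process, then their total variation distance is at most $\sqrt Z$.*

On a history that is impossible under one process, we take its step law to be that of the other.

**Proof.** Consider the process with step laws $\bar P_t=(P_t+P'_t)/2$. We have $\mathrm{KL}(P_t\|\bar P_t)\le\chi^2(P_t\|\bar P_t)=\Delta(P_t,P'_t)/2$, and likewise for $P'_t$. By the chain rule and Pinsker's inequality, each original process is within $\sqrt Z/2$ of this one. ∎

Now we prove the theorem. Fix a small $\delta=\delta(\sigma)>0$. Suppose that a learner succeeds with at most $\delta K_0$ models and $Q\le\delta^2mK_0$ queries. Draw $\theta$ uniformly, and fix the learner's coins so that its average success probability is at least $2/3$. We may assume that it never repeats a query.

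Implied constants below do not depend on $\delta$. The notation $o(1)$ refers to $\gamma\to0$ with $\delta$ and $\sigma$ fixed. Note that $Q=O(m^3)$ and $N\ge m$.

**Step 1: a referee.** Lemma 9 does not apply once most of $\theta$ has been queried in a row. We therefore interrupt a learner that achieves this with few queries, in a way that reveals little about any one member of $\theta$.

Let $A_i$ be the set queried in row $i$, including the current query. The row is *light* if $|A_i|\le\delta K_0$, and *heavy* otherwise. A model becomes *flagged* when it has been named in more than $\delta m$ queries. There are at most $\delta m$ heavy rows and at most $\delta K_0$ flagged models.

Before a query to a light row $i$ is answered, a referee halts the run with probability
$$\tfrac12\exp\bigl(-\delta\max\{0,\ m/4-|A_i\cap\theta|\}\bigr).$$
Let $\mathcal L$ consist of the flagged models, together with $A_i$ if the referee halts the run, or with the learner's output otherwise. Then $|\mathcal L|\le2\delta K_0$.

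The probability of halting with $|A_i\cap\theta|<m/8$ is at most $Qe^{-\delta m/8}=o(1)$. Couple the run with the uninterrupted one. If the latter succeeds and there is no such halt, then $|\mathcal L\cap\theta|\ge m/8$ by (4). Hence, for small $\gamma$,
$$\mathbb E|\mathcal L\cap\theta|\ge m/16.\tag{5}$$

**Step 2: a record.** Fix $\theta,\theta',s,s'$ as above. The *record* of the refereed run begins with the noisy matrix, and then lists the referee's decisions and the answers, with two changes.

- When a query names $s$ or $s'$, or makes a row heavy, we enter the entire true row in place of the answer, unless that row is already in the record. We call this a *disclosure*. Later answers in that row are determined by the record. Single-bit answers in undisclosed rows are *ordinary*.
- The record ends as soon as $s$ or $s'$ is flagged, or a light row has $|A_i\cap\theta\cap\theta'|>m/2$. This happens before the current query is processed.

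The record determines the learner's view up to its end. The last kind of ending has probability at most $Q2^{1-m/4}=o(1)$, because the row must first survive at least $m/4-1$ decisions that each halt with probability $1/2$.

The probability of a record factors over rows, apart from referee terms that do not involve unrevealed entries. So, given the record, an undisclosed row has law $\omega/W$ under $\theta$ and $\omega'/W'$ under $\theta'$. Every disclosure starts from a safe state. Every ordinary answer starts from a safe state and leads to one.

**Step 3: the records are close.** We bound the sum in Lemma 10 under $\theta$. The bound under $\theta'$ is symmetric.

*Noisy matrix.* By Lemma 8, this step contributes at most $2N^{-1/2}$.

*Referee.* The halting probabilities $h,h'\le1/2$ differ by a factor of at most $e^\delta$, so $\Delta=O(\delta^2h)$. The expected sum of the values $h$ is the probability that the record contains a halt. The total is therefore $O(\delta^2)$.

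*Disclosures.* There are at most $3\delta m$ of them. Each contributes $O(1/m)$ by Lemma 9(a), for a total of $O(\delta)$.

*Ordinary answers.* Let $b$ and $b'$ be the probabilities of the answer one under $\theta$ and $\theta'$. Lemma 9(a) gives $W'=(1+O(1/m))W$ for the current state and for both possible next states. Hence
$$|b-b'|=O(\min\{b,1-b\}/m),\qquad\Delta=O(b/m^2).$$
The expected sum of the values $b$ is the expected number of ordinary answers equal to one. Queries covered by Lemma 9(b) contribute $O(JQ/m)$ to this number. The others are queries to public models in rows with more than $m/2$ queries. There are at most $2Q/m$ such rows, each with at most $J$ public ones. The total for ordinary answers is therefore
$$O(JQ/m^3)=O(\delta^2d^2K_0/m^2)=O(\delta^2).$$

By Lemma 10, the two records have total variation distance $O(\sqrt\delta)+o(1)$.

**Step 4: averaging.** Let $E$ be the event that the record ends because $s$ is flagged, or reaches the end of the run with $s\in\mathcal L$. This event is determined by the record and implies $s\in\mathcal L$. Conversely, $s\in\mathcal L$ implies $E$, or $s'\in\mathcal L$, or the ending of probability $o(1)$ in Step 2. Therefore
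$$\Pr_\theta[s\in\mathcal L]\le\Pr_\theta[s'\in\mathcal L]+\Pr_{\theta'}[s\in\mathcal L]+O(\sqrt\delta)+o(1).\tag{6}$$

Choose $s'$ uniformly among all candidates, independently of $\theta$, and let $s$ be the member of $\theta$ in its group. If $s=s'$, then (6) is trivial. By (5), the left side of (6) averages to at least $1/16$. By symmetry, $s$ is a uniform candidate independent of $\theta'$. Since $|\mathcal L|\le2\delta K_0$, each probability on the right averages to at most $2\delta$. Thus
$$1/16\le4\delta+O(\sqrt\delta)+o(1).$$
This is false if we first choose $\delta$ small and then choose $c$ small, which forces $\gamma$ to be small. Since $K_0=\Theta(\gamma^{-2}/\ln^3N)$, the theorem follows. ∎

### A.5. Proof of Theorem 5

Assume that $|S|>1/\tau$, since otherwise the claim follows from (1). Each accepted model newly covers a fraction at least $\tau$ of $V$, so $|S'|\le1/\tau$.

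Condition on $V$ and on the history before model $k$ is examined, and let $g$ be its fraction of hits in $V$. Put $\beta=\epsilon/200$, $\mu_0=3\tau$ and $\mu_i=(t_i+t_{i+1})/2$. The threshold $t_i$ is at distance $\Omega(\tau/i^2)$ from both $\mu_i$ and $\mu_{i-1}$. Chernoff's bound gives error probability $\exp(-\Omega(C_22^i/i^4))$, so for large $C_2$:

- (i) if $g\le\mu_i$, level $i$ is passed with probability at most $\beta4^{-i}$;
- (ii) if $g\ge\mu_{i-1}$, level $i$ is failed with probability at most $\beta4^{-i}$.

*Queries.* Treat the full evaluation as level $I+1$, with $n_{I+1}=n$. Let $a$ be the probability that $k$ is accepted. If $g\le\mu_i$, level $i+1$ is reached with probability at most $4^{-i}$. If $g>\mu_i$, then $g>\tau$, and by (ii), reaching level $i+1$ leads to acceptance with probability at least $1/2$. In this case the level is reached with probability at most $2a$. The expected cost of $k$ is therefore at most
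$$n_1+\sum_{i=1}^In_{i+1}(4^{-i}+2a)=O_\epsilon(1/\tau+na).$$
At most $1/\tau$ models are accepted, so the expected total is $O_\epsilon((|S|+n)/\tau)=O_\epsilon(|S|/\gamma)$. By Markov's inequality, the total is at most $100$ times this bound with probability at least $0.99$.

*Coverage.* Consider the event in (1) and the $2^{|S|}$ events that a given subset of $S$ fails to cover $x$. By Hoeffding's inequality, with probability at least $0.99$, all their frequencies in $V$ are within $\epsilon$ of their probabilities. In that case, all but a fraction $2\epsilon$ of $V$ satisfies $\sum_kw'_kh_k^*(x)\ge1$. Call these instances *good*.

Call a model *missed* if it is rejected although $g\ge3\tau$ when it is examined. By (ii), each model is missed with probability at most $\beta$. For a good $x$, the missed models carry more than half of $\sum_kw'_kh_k^*(x)$ with probability at most $2\beta$. By Markov's inequality, with probability at least $0.99$, this happens on at most a fraction $\epsilon$ of $V$.

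Every other good instance left uncovered receives weight at least $1/2$ from rejected models that were not missed. The finally uncovered instances that any one such model covers form less than a fraction $3\tau$ of $V$. So these remaining instances form a fraction at most $6\tau\sum_kw'_k\le\epsilon$ of $V$.

In total, $S'$ leaves at most a fraction $4\epsilon$ of $V$ uncovered, and hence $\mathrm{unc}(S')\le5\epsilon$. ∎
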